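# On the Order of Approximation by Convex Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how closely smooth convex functions of $n$ variables can be approximated on a polytope by convex piecewise quadratic functions (CPQF) with $N$ polyhedral pieces. The functions are assumed convex on a neighborhood of the polytope, with a Hessian bounded in the Hölder norm of exponent $\beta\in(0,1]$. The Hessian may be singular, and the pieces may depend on the function. We prove that the worst uniform error lies between constant multiples of $N^{-\gamma}$ and $N^{-\gamma}\log N$, where $\gamma=\min\{(2+\beta)/n,\ 2/(n-1)\}$. The approximation can be taken continuously differentiable, hence difference-definite. Thus, quadratic pieces improve on the exponent $2/n$ of linear pieces in every dimension. For Lipschitz Hessians, the exponent $3/n$ of unconstrained approximation survives the convexity requirement if and only if $n\le3$. The exponent $2/(n-1)$ cannot be exceeded even for the Euclidean norm away from the origin, and even if curved pieces are admitted.

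**Key Words.** Piecewise quadratic functions, convexity-preserving approximation, difference-definite functions, log-concave densities, anisotropic partitions.

## 1. Introduction

By a convex piecewise quadratic function (CPQF) with $N$ pieces, we mean a convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that agrees with a polynomial of degree at most two on each of $N$ convex polyhedra and is $+\infty$ elsewhere. This paper asks how many pieces are needed to reproduce a given smooth convex function to a prescribed accuracy.

CPQFs are the objective functions of extended linear-quadratic programming (Ref. 1). One reason to model a convex cost with quadratic pieces is the expectation that far fewer are needed than with linear pieces. The structure theory of Sun (Ref. 2) shows that this cannot be taken for granted. Two neighboring expressions differ by a product of two affine functions, one of which vanishes on the common boundary. Sun calls a CPQF *difference-definite* when all such differences have semidefinite Hessians; in particular, every continuously differentiable CPQF is of this type. He proves that a difference-definite CPQF whose pieces are boxes is a quadratic function plus a separable one. For $n\ge2$, such functions cannot approximate a general convex function, however many boxes are used. One is led to ask how much of this rigidity remains when the polyhedra are free.

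Let $f$ be convex near a polytope, with a Hessian that is Hölder continuous of exponent $\beta\in(0,1]$. Convex functions with $N$ linear pieces achieve the uniform error $O(N^{-2/n})$; see Refs. 3–4. Piecewise quadratic interpolation achieves $O(N^{-(2+\beta)/n})$, but it does not preserve convexity. We show that, up to a factor $\log N$, the worst-case error of CPQFs is $N^{-\gamma}$, where

$$\gamma=\min\Big\{\frac{2+\beta}{n},\ \frac{2}{n-1}\Big\}.\tag{1}$$

The second entry is omitted when $n=1$. The upper bound is reached by difference-definite functions, whereas the obstruction $2/(n-1)$ applies to pieces of any shape. Hence, the loss in the exponent is caused by convexity alone.

For $n=1$, convex quadratic splines are known to have the full third order (Ref. 5). In several variables, a single quadratic approximating a convex function can be made convex at the cost of a constant factor (Ref. 6), but this does not tell how to join such quadratics. For convex quadratic finite elements on prescribed meshes of size $h$, the established error for functions with bounded third derivatives is $O(h)$; see Refs. 7–8. For convex polynomials on a ball, a second-order estimate was obtained recently (Ref. 9). To our knowledge, no exponent above $2/n$ was known for the present problem when $n\ge2$. The difficulty is that a singular Hessian leaves no curvature with which to absorb the errors of joining.

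Our construction borrows three known ideas. We smooth by taking the conjugate of a logarithmic Laplace transform, whose derivatives are controlled by log-concavity, as in the entropic barrier of Bubeck and Eldan (Ref. 10). We use the argument behind Glaeser's inequality for nonnegative functions (Ref. 11). We also use coverings associated with a slowly varying metric (Ref. 12, Section 1.4). The main new estimate says that the smoothed function is nearly quadratic on ellipsoids that can be much larger than those supplied by log-concavity alone.

Section 2 contains the lower bounds. In Section 3, we construct the smoothed function and its ellipsoids. In Section 4, we convert this function into a difference-definite CPQF and obtain the main result, Theorem 4.1.

## 2. Lower Bounds for General Convex Piecewise Quadratic Functions

Throughout, $P\subset\mathbb R^n$ is a polytope of dimension $n$, $\Omega$ is a bounded open convex set containing $P$, and $0<\beta\le1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $P,\Omega,\beta$ and may change from line to line.

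**Definition 2.1.** Let $\mathcal F$ be the class of convex functions $f\in C^2(\Omega)$ such that

$$\|\nabla^2f(x)\|\le1,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le|x-y|^\beta,\qquad x,y\in\Omega.$$

Put

$$E_N=\sup_{f\in\mathcal F}\ \inf_g\ \sup_{x\in P}|f(x)-g(x)|,$$

where $g$ ranges over the CPQFs with at most $N$ pieces that are finite on $P$.

**Proposition 2.1.** Let $n\ge2$, $x^0\notin P$, and $f(x)=|x-x^0|$. Suppose that $g$ is convex on $P$ and equals, at each point of $P$, one of $N$ given polynomials of degree at most two. Then,

$$\sup_P|f-g|\ge cN^{-2/(n-1)},$$

where $c$ depends only on $P$ and $x^0$.

**Proof.** In this proof, the constants depend on $P$ and $x^0$. Take $x^0=0$, and let $|f-g|\le\varepsilon$ on $P$. We may assume that $\varepsilon>0$ is small and that the polynomials are distinct. Fix a ball $B$ of radius $\rho$ such that the concentric ball of radius $2\rho$ lies in $P$.

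The points at which two of the polynomials agree form a closed null set. Near any other point $x\in B$, the continuous function $g$ coincides with a single polynomial. We call such a point regular and denote the Hessian of that polynomial by $Q(x)\succeq0$.

For a regular $x$, a unit vector $e$, and $s=\sqrt\varepsilon$, convexity gives

$$e^T\nabla g(x)\le[g(x+se)-g(x)]/s\le e^T\nabla f(x)+Cs+2\varepsilon/s.$$

Therefore,

$$|\nabla g(x)-\nabla f(x)|\le C\sqrt\varepsilon.\tag{2}$$

Next, fix a unit vector $\theta$. The convex function $G(t)=g(t\theta)$, $t>0$, differs from $t$ by at most $\varepsilon$. As long as $t\theta\in B$, its one-sided derivatives lie within $2\varepsilon/\rho$ of $1$. Hence, the integral of $G''$ over these $t$ is at most $4\varepsilon/\rho$. At regular points, $G''(t)=\theta^TQ(t\theta)\theta$. Integration in polar coordinates yields

$$\int_Bx^TQ(x)x\,dx\le C\varepsilon.$$

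By Markov's inequality, the set $S$ of regular points with $x^TQ(x)x\le C\varepsilon$ fills at least half of $B$, if $C$ is large enough. Consequently, some sphere $|x|=t$ meets $S$ in a set of area at least $c$.

Let $x,y$ be points of this set that belong to the same polynomial, with Hessian $Q$. Since $Q\succeq0$,

$$(x-y)^TQ(x-y)\le2x^TQx+2y^TQy\le C\varepsilon.$$

Moreover, $\nabla f(x)-\nabla f(y)=(x-y)/t$ and $\nabla g(x)-\nabla g(y)=Q(x-y)$. From (2), we get

$$|x-y|^2/t\le C\varepsilon+C\sqrt\varepsilon\,|x-y|,$$

so that $|x-y|\le C\sqrt\varepsilon$. Thus, a spherical set of area at least $c$ is covered by $N$ sets of diameter at most $C\sqrt\varepsilon$. This implies $N\varepsilon^{(n-1)/2}\ge c$. $\square$

**Remark 2.1.** The maximum of $N$ linear functions $\theta_i^Tx$, with evenly spread unit vectors $\theta_i$, already approximates $|x|$ on $P$ within $O(N^{-2/(n-1)})$. For this function, which is analytic near $P$ when $0\notin P$, convex quadratic pieces give no better order than linear ones.

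The other lower bound is of a standard kind and does not use the convexity of $g$.

**Proposition 2.2.** We have $E_N\ge cN^{-(2+\beta)/n}$.

**Proof.** Let $\zeta(x)=\sum_{i=1}^n3^i\cos x_i$. This function is not constant on any line, because the oscillation of its last nonconstant term exceeds that of all the preceding terms together. Being bounded and analytic, it is not quadratic on any segment. By periodicity and compactness, its uniform distance from the quadratic polynomials is at least some $c>0$ on every segment of length one.

For suitable constants $C_1,c_1$ and all $0<h\le1$, the function

$$f_h(x)=c_1\,[\,C_1|x|^2+h^{2+\beta}\zeta(x/h)\,]$$

belongs to $\mathcal F$. If a CPQF approximates $f_h$ with error less than $c_1ch^{2+\beta}$, then each of its pieces meets $P$ in a set of diameter less than $h$. It therefore has at least $c'h^{-n}$ pieces. Choosing $h$ as a small multiple of $N^{-1/n}$ proves the assertion. $\square$

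## 3. Smoothing of Convex Functions with Singular Hessians

For the upper bound, it suffices to treat functions $F$ satisfying the following conditions:

- (C1) $F\in C^2(\mathbb R^n)$ is convex, and $H=\nabla^2F$ satisfies $\|H(x)\|\le1$ and $\|H(x)-H(y)\|\le|x-y|^\beta$ for all $x,y$.
- (C2) $H(x)\succeq c_0I$ for $|x|\ge R_0$, where $c_0,R_0>0$ depend only on $P,\Omega,\beta$.

To see this, let $f\in\mathcal F$. After subtracting an affine function, we may suppose that $f$ and $\nabla f$ are bounded by $C$. Choose a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma''>0$ on $(0,\infty)$, and $\sigma''=1$ on $[1,\infty)$. Put

$$\psi(x)=\int_{|\theta|=1}\sigma\Big(\theta^Tx-\max_{y\in P}\theta^Ty\Big)\,d\theta.$$

This convex function vanishes on $P$ and has bounded second and third derivatives. Its Hessian is positive definite outside $P$ and tends to a positive multiple of $I$ at infinity. Let $\chi$ be smooth, compactly supported in $\Omega$, and equal to one near $P$. If $C_1$ and then $C_2$ are taken large, the function $F=(\chi f+C_1\psi)/C_2$ satisfies (C1)–(C2) and equals $f/C_2$ on $P$.

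**Definition 3.1.** Let $M(x)$, $x\in\mathbb R^n$, be positive-definite matrices, and write $\|u\|_x=[u^TM(x)^{-1}u]^{1/2}$. A function $\varphi\in C^2(\mathbb R^n)$ is *$(\varepsilon,K)$-adapted* to $M$ if the following hold for all $x,u$:

- (A1) $u^T\nabla^2\varphi(x)u\ge\varepsilon\|u\|_x^2$.
- (A2) Whenever $\|y-x\|_x\le1/K$, we have $M(x)/2\preceq M(y)\preceq2M(x)$ and
$$|u^T[\nabla^2\varphi(y)-\nabla^2\varphi(x)]u|\le K\varepsilon\,\|y-x\|_x^\beta\,\|u\|_x^2.$$

Thus, on a small ball of the norm $\|\cdot\|_x$, the variation of the Hessian is small compared with the available curvature. The volume of that ball is proportional to $[\det M(x)]^{1/2}$.

**Proposition 3.1.** Let $F$ satisfy (C1)–(C2), and let $0<\varepsilon\le1/2$. Then, there exist $M$ and a function $\varphi$, $(\varepsilon,C)$-adapted to $M$, such that everywhere

$$|\varphi-F|\le C\varepsilon\log(1/\varepsilon),\qquad M\preceq CI,\qquad(\det M)^{1/2}\ge c\,\varepsilon^{1/\gamma}.$$

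**Proof.** We divide the proof into five steps.

*Step 1. Definition of $\varphi$.* By (C2), $F$ grows quadratically. Hence,

$$\Lambda(v)=\varepsilon\log\int_{\mathbb R^n}\exp\{[v^Ty-F(y)]/\varepsilon\}\,dy$$

is finite and smooth. Consider the log-concave probability density

$$p(y)=\exp\{[v^Ty-F(y)-\Lambda(v)]/\varepsilon\}.$$

Its mean is $x=\nabla\Lambda(v)$, and its covariance is the positive-definite matrix $\Sigma=\varepsilon\nabla^2\Lambda(v)$. For any fixed $x$, the function $\Lambda(v)-v^Tx$ tends to infinity with $|v|$. Therefore, $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^n$.

We regard $v,p,\Sigma$, and the expectation $\mathbb E$ with respect to $p$, as functions of $x$. Let $\varphi$ be the conjugate of $\Lambda$. Then,

$$\varphi(x)=v^Tx-\Lambda(v)=F(x)+\varepsilon\log p(x),\qquad\nabla^2\varphi(x)=\varepsilon\Sigma^{-1}.\tag{3}$$

We use the following fact (Ref. 13, Theorem 5.14). A log-concave density with mean zero and covariance $I$ is at most $C$ everywhere and at least $c$ on the ball of radius $1/9$ about zero, with constants depending only on $n$. The set where such a density is at least $c/2$ is convex, contains that ball, and has volume at most $2/c$. It therefore has bounded diameter, and log-concavity along rays gives exponential decay. With $|u|_\Sigma=(u^T\Sigma^{-1}u)^{1/2}$, we obtain

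$$\begin{aligned}p(y)&\le C(\det\Sigma)^{-1/2}e^{-c|y-x|_\Sigma},&&\text{for all }y,\\ p(y)&\ge c(\det\Sigma)^{-1/2},&&\text{if }|y-x|_\Sigma\le1/9.\end{aligned}\tag{4}$$

For fixed $x$, put

$$V(y)=\varepsilon\log[\max p/p(y)],\qquad B(y)=1+V(y)/\varepsilon+|y-x|_\Sigma.$$

The function $V$ is nonnegative and differs from $F$ by an affine function. By (4),

$$\mathbb E\,e^{V/(2\varepsilon)}=\int(p\,\max p)^{1/2}\,dy\le C.$$

Consequently,

$$\mathbb E B^3\le C,\qquad B(y)\le C\quad\text{if }|y-x|_\Sigma\le1/9.\tag{5}$$

For a vector $u$, define the functions

$$\xi_u=\partial_uV/\varepsilon,\qquad L_u(y)=u^T\Sigma^{-1}(y-x),\qquad r_u=\xi_u-L_u.$$

Since $\partial_up=-\xi_up$, integration by parts gives

$$\mathbb E[\xi_uG]=\mathbb E[\partial_uG]\tag{6}$$

for every locally Lipschitz $G$ such that $G$ and $\nabla G$ have polynomial growth. Applying (6) to affine $G$, we see that $L_u$ is the orthogonal projection of $\xi_u$ on the affine functions in $L^2(p)$. In particular, $\mathbb E r_u=\mathbb E L_u=0$.

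*Step 2. Definition of $M$ and the size estimates.* By the projection property and (6),

$$u^T\Sigma^{-1}u=\mathbb EL_u^2\le\mathbb E\xi_u^2=\mathbb E[u^THu]/\varepsilon\le|u|^2/\varepsilon.$$

In the opposite direction, let $|u|_\Sigma\le1/9$. The segment $[x-u,x+u]$ meets the ball in (C2) in a set of length at most $2R_0$. Together with (5), this gives

$$c_0\,(|u|/2)(|u|-2R_0)\le V(x+u)+V(x-u)-2V(x)\le C\varepsilon,$$

so that $|u|\le C$. We conclude that $\varepsilon I\preceq\Sigma\preceq CI$. The bound on $|\varphi-F|$ now follows from (3) and (4).

Put

$$h=\varepsilon^{1/(2+\beta)},\qquad\ell=\max\{\|\Sigma\|^{1/2},h\},\qquad w=(\varepsilon/\ell^\beta)^{1/2},\qquad M=\Sigma+w^2I.$$

Then, $w\le h\le\ell\le C$ and $M\preceq CI$. Condition (A1) follows from (3), because $M\succeq\Sigma$.

All eigenvalues of $M$ are at least $w^2$. The largest is at least $\ell^2$, since $w=h$ when $\ell=h$. Thus,

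$$(\det M)^{1/2}\ge\ell w^{n-1}=\varepsilon^{(n-1)/2}\,\ell^{\,1-\beta(n-1)/2}.$$

On the interval $h\le\ell\le C$, the right side is smallest at an endpoint. The endpoint values are $\varepsilon^{n/(2+\beta)}$ and a constant multiple of $\varepsilon^{(n-1)/2}$. This proves the bound on $\det M$.

It remains to prove (A2). Call a vector $s$ *long* at $x$ if $|s|_\Sigma\le1$, and call a vector $a$ *short* at $x$ if $|a|\le w$. Any $u$ with $\|u\|_x\le1$ is the sum of the long vector $\Sigma M^{-1}u$ and the short vector $w^2M^{-1}u$. For long $s$, we have $|L_s|\le B$. For short $a$, the function $L_a$ can be very large, and we must use cancellation.

*Step 3. The derivative of $F$ in a short direction is nearly affine.* We claim that

$$\mathbb E|r_a|^3\le C,\qquad\text{for every short }a.\tag{7}$$

Let $\nu$ be a finitely supported probability measure with barycenter $z$, and put

$$J(u)=\int V(y+u)\,d\nu(y)-V(z+u).$$

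By convexity, $J\ge0$ on $\mathbb R^n$. Also, $J(0)\le\int V\,d\nu$. Using (C1), the inequality $t^\beta\le1+t$, and $|y-x|\le\ell|y-x|_\Sigma$, we have

$$\|\nabla^2J(u)\|\le\int|y-z|^\beta d\nu\le\ell^\beta\Big(1+2\int|y-x|_\Sigma\,d\nu\Big).$$

Expand the two inequalities $J(\pm a)\ge0$ about zero. Since $|a|^2\ell^\beta\le\varepsilon$, the result is $|\partial_aJ(0)|\le\varepsilon\int B\,d\nu$, that is,

$$\Big|\int\xi_a\,d\nu-\xi_a(z)\Big|\le\int B\,d\nu.$$

Now, let $\nu$ be a finitely supported signed measure that annihilates affine functions. Its positive and negative parts have the same mass and barycenter. Normalizing them, applying the last inequality to each, and subtracting, we get

$$\Big|\int\xi_a\,d\nu\Big|\le\int B\,d|\nu|.\tag{8}$$

Take $y_0=x$ and $y_i=x+\Sigma^{1/2}e_i/9$, where $e_1,\dots,e_n$ are the coordinate vectors. Let $\lambda_i(y)$ be the barycentric coordinates of $y$ with respect to these points, so that $|\lambda_i(y)|\le CB(y)$. Apply (8) to the unit mass at $y$ minus the masses $\lambda_i(y)$ at the points $y_i$. In view of (5), the function

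$$D(y)=\xi_a(y)-\sum_i\lambda_i(y)\xi_a(y_i)$$

satisfies $|D|\le CB$.

Since $D$ differs from $\xi_a$ by an affine function, $r_a$ equals $D$ minus the projection of $D$ on the affine functions. That projection is

$$\mathbb ED+\mathbb E[D\,\Sigma^{-1/2}(\cdot-x)]^T\,\Sigma^{-1/2}(y-x),$$

which is also bounded in absolute value by $CB(y)$. Hence, $|r_a|\le CB$, and (7) follows.

*Step 4. Third moments.* Put $T(u_1,u_2,u_3)=\mathbb E[L_{u_1}L_{u_2}L_{u_3}]$. For short $a,b$, put

$$\Delta_{ab}(y)=a^T[H(y)-H(x)]b/\varepsilon.$$

Then, $|\Delta_{ab}|\le w^2|y-x|^\beta/\varepsilon\le B$, and $\partial_br_a-\Delta_{ab}$ is constant in $y$.

The functions $L_u$ have mean zero and constant derivatives. Thus, (6) gives $\mathbb E[\xi_aL_uL_{u'}]=0$ for all $u,u'$, whence

$$T(a,u,u')=-\mathbb E[r_aL_uL_{u'}].\tag{9}$$

Set $u'=b$, substitute $L_b=\xi_b-r_b$, and use (6) again. The terms containing constant derivatives vanish, because $r_a$ and $L_u$ have mean zero. We obtain

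$$T(a,b,u)=\mathbb E[r_ar_bL_u]-\mathbb E[\Delta_{ab}L_u].\tag{10}$$

We shall need the following three estimates, in which $s$ is long, $a$ is short, and each of $u,u'$ is either long or short:

$$|T(s,u,u')|\le C,\tag{11}$$

$$|\mathbb E[r_a^2L_u]|\le C,\tag{12}$$

$$|\mathbb E[GL_u]|\le C\ell,\qquad\text{if }G\text{ has Lipschitz constant }1.\tag{13}$$

Each follows from (5), (7), and Hölder's inequality, after a suitable rewriting. For (11), use the definition of $T$, formula (9), or formula (10), according as none, one, or both of $u,u'$ are short. Estimate (12) is immediate for long $u$. For short $u=b$, formula (6) gives

$$\mathbb E[r_a^2L_b]=2\,\mathbb E[r_a\Delta_{ab}]-\mathbb E[r_a^2r_b].$$

In (13), we may assume that $G(x)=0$, so that $|G|\le\ell B$. This settles the case of long $u$. For short $u=b$, we have

$$\mathbb E[GL_b]=\mathbb E[\partial_bG]-\mathbb E[Gr_b],\qquad|\partial_bG|\le w\le\ell.$$

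*Step 5. Variation of the Hessian.* In this step, $d_u$ denotes differentiation with respect to the mean $x$ in the direction $u$. From (3), $d_uv=\varepsilon\Sigma^{-1}u$, and so $d_u\log p=L_u$. Therefore,

$$d_u\,\mathbb EG=\mathbb E[GL_u],\qquad d_u\,(u_1^T\nabla^2\varphi\,u_2)=-\varepsilon T(u,u_1,u_2),\tag{14}$$

for any fixed $G$ of polynomial growth.

Let $x'=x+\delta u$, with $\|u\|_x=1$ and $0<\delta\le1$. Assume for the moment that

$$\Sigma(x)/2\preceq\Sigma(y)\preceq2\Sigma(x),\qquad\text{for all }y\in[x,x'].\tag{15}$$

Then, $\ell$, $w^2$, and $M$ stay within a factor of two of their values at $x$. A vector that is long or short at $x$ remains so along the segment after division by two. Hence, (11)–(13) apply along the segment to such vectors, and by linearity to the direction $u$, with larger constants.

Let $\|u'\|_x\le1$, and write $u'=s+a$, with $s$ long and $a$ short at $x$. By (11) and (14), the quantities $s^T\nabla^2\varphi\,s$ and $s^T\nabla^2\varphi\,a$ change by at most $C\varepsilon\delta$ between $x$ and $x'$. By (10) and (14),

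$$d_u\,\{a^T\nabla^2\varphi\,a-\mathbb E[a^THa]\}=-\varepsilon\,\mathbb E[r_a^2L_u].$$

Thus, by (12), the expression in braces also changes by at most $C\varepsilon\delta$.

To estimate the change of $\mathbb E[a^THa]$, take $\ell,w$ at $x$, put $t=\delta\ell$, and let

$$G(y)=\inf_z\,\{a^TH(z)a+w^2t^{\beta-1}|y-z|\}.$$

This function has Lipschitz constant $w^2t^{\beta-1}$. By (C1), it differs from $a^THa$ by at most $w^2t^\beta$. By (13) and (14), the change of $\mathbb E[a^THa]$ is therefore at most

$$2w^2t^\beta+Cw^2t^{\beta-1}\ell\delta\le C\varepsilon\delta^\beta.$$

Adding these estimates and using homogeneity and (A1), we have, for every $u'$,

$$|u'^T[\nabla^2\varphi(x')-\nabla^2\varphi(x)]u'|\le C\varepsilon\delta^\beta\|u'\|_x^2\le C\delta^\beta\,u'^T\nabla^2\varphi(x)u'.\tag{16}$$

Finally, suppose that $C\delta^\beta\le1/4$. Apply (16) to the longest initial part of $[x,x']$ on which (15) holds. At its endpoint, $\Sigma^{-1}$ lies between $(3/4)\Sigma(x)^{-1}$ and $(5/4)\Sigma(x)^{-1}$, so both inequalities in (15) are strict there. By continuity, that part is the whole segment. Hence, (15) and (16) hold for all such $\delta$, and (A2) is proved. $\square$

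## 4. Approximation by the Difference-Definite CPQF

We now join the Taylor polynomials of an adapted function. Multiplying them by cutoff functions would raise the degree, and taking their maximum would create curved boundaries. We work instead with their polar forms. These depend affinely on $x$ and can be joined by piecewise affine operations.

**Proposition 4.1.** Let $\varphi$ be $(\varepsilon,K)$-adapted to $M$, where $M\preceq KI$ and $(\det M)^{1/2}\ge\omega>0$ everywhere. Then, there is a continuously differentiable CPQF on $\mathbb R^n$, with at most $C/\omega$ pieces, that differs from $\varphi$ by at most $\varepsilon$ on $P$. The pieces have disjoint interiors, and $C$ depends only on $P,\beta,K$.

**Proof.** Dividing $\varphi$ by $\varepsilon$, we take $\varepsilon=1$. Let $\delta>0$ be a small number, and put $\eta=\delta^{2+\beta}$. Until $\delta$ is fixed in Step 3, all constants depend only on $P,\beta,K$, and not on $\delta$.

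*Step 1. A covering.* Choose a maximal family $x_1,\dots,x_J\in P$ such that the ellipsoids $\|x-x_j\|_{x_j}\le\delta/4$ are disjoint. They lie in a fixed bounded set, and each has volume at least $c\delta^n\omega$. Hence,

$$J\le C/(\delta^n\omega).\tag{17}$$

Introduce the $j$th coordinates $z$ by $x=x_j+\delta M(x_j)^{1/2}z$. Let $Z_j(r)$ be the parallelotope $|z|_\infty\le r$.

The ellipsoid about any $x\in P$ meets one of the chosen ellipsoids, say the $j$th. Applying (A2) at a common point gives $\|\cdot\|_{x_j}\le2\|\cdot\|_x$, and so $\|x-x_j\|_{x_j}\le3\delta/4$. Thus, the interiors of the sets $Z_j(1)$ cover $P$.

Put $R=2n+2$, and require that $\sqrt nR\delta\le1/K$. Call $j$ and $k$ adjacent if $Z_j(R)$ meets $Z_k(R)$. By (A2), the norms at $x_j$ and $x_k$ then agree within a factor of two. The change between the $j$th and $k$th coordinates therefore has bounded coefficients in both directions. In the $j$th coordinates, the ellipsoids of the adjacent indices are disjoint, lie in a bounded set, and contain balls of radius $1/8$. Hence, each index is adjacent to at most $m$ indices, where $m$ depends only on $n$.

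Let $q_j$ be the second-order Taylor polynomial of $\varphi$ at $x_j$. In the $j$th coordinates, (A1) and (A2) give

$$\nabla^2q_j\succeq\delta^2I,\qquad|\varphi-q_j|+|\nabla(\varphi-q_j)|+\|\nabla^2(\varphi-q_j)\|\le C\eta\quad\text{on }Z_j(2).\tag{18}$$

*Step 2. A continuous piecewise quadratic approximation.* Define maps $A$ and $A_j$, whose values are affine functions of a variable $y$, by

$$A(x)(y)=\varphi(x)+\tfrac12\nabla\varphi(x)^T(y-x),\qquad A_j(x)(y)=q_j(x)+\tfrac12\nabla q_j(x)^T(y-x).$$

In $A_j$, the terms quadratic in $x$ cancel. Thus, $A_j$ is affine in $x$, and $A_j(x)(x)=q_j(x)$. This is the classical polar form of $q_j$.

For an affine function $\alpha$, let $|\alpha|_j$ be the largest absolute value of its $n+1$ coefficients in the $j$th coordinates. For adjacent indices, these norms are equivalent with bounded constants. By (18), the coefficients of $A-A_j$ and their first derivatives, all taken in the $j$th coordinates, are bounded by $C\eta$ on $Z_j(2)$.

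Let $[\alpha]_{j,t}$ be the affine function obtained by projecting each coefficient of $\alpha$, in the $j$th coordinates, on $[-t,t]$. Starting with $W_0=A$, define successively

$$W_j(x)=\begin{cases}A_j(x)+[W_{j-1}(x)-A_j(x)]_{j,t_j(x)},&x\in Z_j(2),\\ W_{j-1}(x),&\text{otherwise},\end{cases}$$

where $t_j(x)=\Gamma\eta\max\{|z|_\infty-1,0\}$ and $\Gamma$ is a constant to be chosen.

At a given point $x$, at most $m$ steps have any effect, and their indices are mutually adjacent. At such a step,

$$|W_j(x)-A(x)|_j\le|W_{j-1}(x)-A(x)|_j+C\eta.$$

By the equivalence of the norms, there is a constant $C_1$, independent of $\Gamma$, such that

$$|W_i(x)-A_j(x)|_j\le C_1\eta,\qquad\text{for all }i,j\text{ and }x\in Z_j(2).\tag{19}$$

Take $\Gamma=C_1$. Then, the $j$th projection changes nothing on the boundary of $Z_j(2)$. Hence, every $W_j$ is continuous and locally Lipschitz.

On $Z_j(2)$, each coefficient of $W_j-A_j$ is the median of $t_j$, $-t_j$, and the corresponding coefficient of $W_{j-1}-A_j$. Almost everywhere, its gradient is the gradient of one of these three functions. The same induction over at most $m$ steps therefore bounds the first derivatives of the coefficients of $W_J-A_j$ by $C\eta$, almost everywhere on $Z_j(2)$.

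On $Z_j(1)$, we have $t_j=0$, so $W_j=A_j$ is affine there. At most $m$ later steps affect this set. Each of them preserves piecewise affinity and requires only a bounded number of new cutting hyperplanes for each existing cell. Consequently, there is a family $\mathcal H_j$ of at most $C$ hyperplanes, all meeting $Z_j(1)$, such that $W_J$ is affine on each of the cells into which they divide $Z_j(1)$.

Put $g_0(x)=W_J(x)(x)$. This function is continuous. On $Z_j(1)$,

$$g_0-q_j=\alpha_0(z)+\sum_{i=1}^n\alpha_i(z)z_i,$$

where the $\alpha_i$ are the coefficients of $W_J-A_j$. Therefore, $g_0$ is quadratic on each cell, and there

$$|g_0-q_j|+|\nabla(g_0-q_j)|+\|\nabla^2(g_0-q_j)\|\le C\eta.\tag{20}$$

*Step 3. Restoring convexity.* A continuous function that is quadratic on the cells of a hyperplane arrangement is convex on an open convex set, provided that its Hessians are positive semidefinite and its normal derivative has a nonnegative jump across each common boundary. Indeed, it is then convex on every segment in general position, and such segments are dense.

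By (20), the jumps of $g_0$ inside $Z_j(1)$ are at least $-C\eta$, and they occur only on $\mathcal H_j$. For each $\Pi\in\mathcal H_j$, working in the $j$th coordinates, choose a point $z^0\in\Pi\cap Z_j(1)$ and an orthonormal basis $\theta_1,\dots,\theta_n$, with $\theta_1$ normal to $\Pi$. Put

$$b_{j,\Pi}=-\big(\max\{2n+1-S(z),0\}\big)^2,\qquad S(z)=\sum_{i=1}^n|\theta_i^T(z-z^0)|.$$

This function is bounded, continuous, and piecewise quadratic, and it vanishes outside $Z_j(R)$. Its Hessians have norm at most $2n$. Its gradient is continuous except across the hyperplanes $\theta_i^T(z-z^0)=0$, where the normal derivative jumps by

$$4\max\{2n+1-S(z),0\}\ge0.$$

Since $S\le2n$ on $Z_j(1)$, the jump across $\Pi\cap Z_j(1)$ is at least $4$.

Now, let

$$g=g_0+C_2\eta\sum_{j=1}^J\ \sum_{\Pi\in\mathcal H_j}b_{j,\Pi}.$$

For a large constant $C_2$, all jumps of $g$ inside each $Z_j(1)$ are nonnegative. Only a bounded number of the added terms are nonzero on $Z_j(1)$, and they have indices adjacent to $j$. By (18) and (20), on the cells of $Z_j(1)$ and in the $j$th coordinates,

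$$\nabla^2g\succeq(\delta^2-C\delta^{2+\beta})I,\qquad|g-\varphi|\le C\delta^{2+\beta}.$$

Fix $\delta$ so small that the first bound is positive definite and the second is at most $1/2$. Then, $g$ is convex in the interior of every $Z_j(1)$. Since these interiors cover $P$, it is convex on $P$.

*Step 4. Differentiability and the number of pieces.* Let $\hat g$ equal $g$ on $P$ and $+\infty$ elsewhere. For $\lambda>0$, consider its Moreau envelope

$$g_\lambda(y)=\min_x\,\{\hat g(x)+|x-y|^2/(2\lambda)\}.$$

This function is finite, convex, and continuously differentiable (Ref. 14, Theorem 2.26). By the optimality condition, each $y$ has a unique representation $y=x+\lambda v$ with $v\in\partial\hat g(x)$, and

$$g_\lambda(y)=g(x)+\lambda|v|^2/2.\tag{21}$$

As $\lambda\downarrow0$, the envelope increases to $g$ on $P$, uniformly by Dini's theorem. Fix $\lambda$ so that $|g_\lambda-\varphi|\le1$ on $P$.

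For each $j$, form the arrangement consisting of $\mathcal H_j$, the hyperplanes separating the pieces of the functions $b_{k,\Pi}$, and the facet hyperplanes of $P$ and of $Z_k(1)$, where $k$ runs over the indices adjacent to $j$. It has at most $C$ relatively open faces. Retain those that lie in $P\cap\operatorname{int}Z_j(1)$ but in no $\operatorname{int}Z_k(1)$ with $k<j$. Taken over all $j$, the retained faces partition $P$ into at most $CJ$ sets.

Let $X$ be one of them, and let $x\in X$. For each full-dimensional closed cell $D\subset P$ of the corresponding arrangement that contains $X$, let $q_D$ be the expression of $g$ on $D$. Then, $v\in\partial\hat g(x)$ if and only if

$$[\nabla q_D(x)-v]^Td\ge0$$

for every such $D$ and every $d$ in the tangent cone of $D$ at $x$. These cones are finitely generated and do not depend on $x\in X$. Hence, the set

$$\{(x,v)\mid x\in X,\ v\in\partial\hat g(x)\}$$

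is convex and has a polyhedral closure.

The linear map $(x,v)\mapsto x+\lambda v$ is injective on this set, so its inverse on the image is affine. By (21), $g_\lambda$ is quadratic on the image. The images, over all $X$, partition $\mathbb R^n$. The closures of the full-dimensional ones are the required pieces, and (17) bounds their number by $C/\omega$. $\square$

**Theorem 4.1.** Let $\gamma$ be given by (1), and let $\mathcal F$ and $E_N$ be as in Definition 2.1. There are constants $c,C>0$, depending only on $P,\Omega,\beta$, such that

$$cN^{-\gamma}\le E_N\le CN^{-\gamma}\log N,\qquad\text{for all }N\ge2.$$

The upper bound remains valid when the approximating CPQFs are required to be finite and continuously differentiable on $\mathbb R^n$, and hence difference-definite.

**Proof.** If $x^0$ lies outside the closure of $\Omega$, then a positive multiple of $|x-x^0|$ belongs to $\mathcal F$. Thus, Propositions 2.1 and 2.2 give the lower bound.

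For the upper bound, pass from $f\in\mathcal F$ to a function $F$ satisfying (C1)–(C2). Apply Proposition 3.1, and then Proposition 4.1 with $\omega=c\varepsilon^{1/\gamma}$. For every $\varepsilon\le1/2$, we obtain a continuously differentiable CPQF with at most $C_3\varepsilon^{-1/\gamma}$ pieces and with error at most $C\varepsilon\log(1/\varepsilon)$. For large $N$, take $\varepsilon=(C_3/N)^\gamma$. For the remaining $N$, an affine approximation suffices after increasing $C$.

Finally, the difference of two neighboring expressions of a continuously differentiable CPQF vanishes, together with its gradient, on their common boundary $a^Tx=b$. It is therefore a multiple of $(a^Tx-b)^2$, and its Hessian is semidefinite. $\square$

**Corollary 4.1.** The worst-case exponent of CPQF approximation on $\mathcal F$ exceeds $2/n$ for all $n$ and $\beta$. It equals the unconstrained exponent $(2+\beta)/n$ if and only if $\beta(n-1)\le2$. In particular, for Lipschitz Hessians, it is $3/n$ when $n\le3$ and $2/(n-1)$ when $n\ge4$.

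**Proof.** Compare the two entries in (1) with each other and with $2/n$. $\square$

**Remark 4.1.** The loss occurs only because the Hessian may degenerate. If $\nabla^2f\succeq\mu I$ on $\Omega$ for some $\mu>0$, then its extension $F$ is strongly convex. For small $\varepsilon$, the function $F$ is itself $(\varepsilon,1)$-adapted to $M=\varepsilon^{2/(2+\beta)}I$. Proposition 4.1 then gives the error $O(N^{-(2+\beta)/n})$ in every dimension, with a constant that depends on $\mu$.

## 5. Conclusions

For functions that are convex near a polytope and have a $\beta$-Hölder Hessian, the worst-case error of CPQFs with $N$ pieces has the exponent $\min\{(2+\beta)/n,\ 2/(n-1)\}$. Difference-definite functions reach this exponent, although on boxes they reduce to a quadratic plus a separable function. Once the polyhedra may be adapted to the function, the stronger relation between their neighboring expressions costs nothing in the exponent. Convexity does have a cost: for $n\ge3$, smoothness beyond $2+2/(n-1)$ derivatives does not improve the exponent, because of functions that are affine along a family of rays with varying directions.

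Our upper and lower bounds differ by a factor $\log N$, which comes from the smoothing error in (3). This factor is unnecessary for $n=1$ (Ref. 5), and we do not know whether it can be removed for $n\ge2$. We have not treated functions that are convex only on $P$ itself, since Step 3 of Proposition 3.1 uses convexity in a full neighborhood.

## References

1. ROCKAFELLAR, R. T., *Linear-Quadratic Programming and Optimal Control*, SIAM Journal on Control and Optimization, Vol. 25, pp. 781–814, 1987.
2. SUN, J., *On the Structure of Convex Piecewise Quadratic Functions*, Journal of Optimization Theory and Applications, Vol. 72, pp. 499–510, 1992.
3. DUDLEY, R. M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, Vol. 10, pp. 227–236, 1974.
4. BRONSHTEIN, E. M., and IVANOV, L. D., *The Approximation of Convex Sets by Polyhedra*, Siberian Mathematical Journal, Vol. 16, pp. 852–853, 1975.
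5. HU, Y. K., *Convex Approximation by Quadratic Splines*, Journal of Approximation Theory, Vol. 74, pp. 69–82, 1993.
6. KAIRE, J. S., and PRYMAK, A., *Whitney-Type Estimates for Convex Functions*, arXiv:2311.00912, 2023.
7. WACHSMUTH, G., *Conforming Approximation of Convex Functions with the Finite Element Method*, Numerische Mathematik, Vol. 137, pp. 741–772, 2017.
8. BARTELS, S., KELLER, H., and WACHSMUTH, G., *Numerical Approximation of Optimal Convex Shapes in $\mathbb R^3$*, arXiv:2311.13386, 2023.
9. BONDARENKO, A., PRYMAK, A., and SHEVCHUK, I., *Convex Polynomial Approximation on the Unit Ball*, arXiv:2611.21329, 2026.
10. BUBECK, S., and ELDAN, R., *The Entropic Barrier: Exponential Families, Log-Concave Geometry, and Self-Concordance*, Mathematics of Operations Research, Vol. 44, pp. 264–276, 2019.
11. GLAESER, G., *Racine Carrée d'une Fonction Différentiable*, Annales de l'Institut Fourier, Vol. 13, pp. 203–210, 1963.
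12. HÖRMANDER, L., *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, Germany, 1983.
13. LOVÁSZ, L., and VEMPALA, S., *The Geometry of Logconcave Functions and Sampling Algorithms*, Random Structures and Algorithms, Vol. 30, pp. 307–358, 2007.
14. ROCKAFELLAR, R. T., and WETS, R. J. B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
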